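# Minimax Rates, up to Logarithms, for Policy Learning with Multi-Stage Outcomes and Arbitrary Bounded Stratum Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

The return from an intervention often depends on both response paths of a unit, with and without the intervention. Data identify only their marginal laws, so policies are judged by their worst-case loss over couplings. We determine how hard such policies are to learn for every known bounded return function on countable response sets. The setting has a binary intervention, finitely many covariate cells, ignorability, overlap, and no cross-world restriction. Policies may randomize, and difficulty is measured at the least favorable intervention cost. The answer is given by a combinatorial sequence, the *return spectrum*. Uniform learning is possible if and only if this sequence tends to zero. It also determines the minimax excess loss, up to logarithmic factors, against the never-treat, always-treat and oracle benchmarks. Behind this is a theorem on optimal transport: for every bounded cost on countable sets, the empirical transport cost is minimax optimal up to logarithmic factors.

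## 1. Introduction

A coupon or a medical reminder acts through a sequence of responses. A customer may open a message, claim an offer, buy, and come back. The worth of the intervention depends on how this path compares with the path that the same customer would have followed without it. The pair of paths is the customer's principal stratum, and it is never observed.

The source paper [S] treats two binary stages and six strata. It shows that one contrast of the returns, the *return indicator* $s=r_2-r_3-r_5+r_6$, governs whether policy values are identified. It then learns minimax policies against three benchmarks. Multi-stage outcomes and weaker assumptions are left open.

The central difficulty is the size of the problem. With $M$ binary stages there are $4^M$ strata, and the sharp bounds on a policy's value are transport costs between distributions on $2^M$ points. Counting strata says little, since some return functions are easy for every $M$ and others need exponentially many observations.

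We extend the return indicator from two strata to cycles of strata. Let $\gamma_k$ be the largest margin such that some $k$ strata have average indicator at least $\gamma_k$ on every cycle, and put

$$\rho(t)=\sup_{k\ge1}\ \gamma_k\min\{1,\sqrt{k/t}\},\qquad \gamma_1=1. \tag{1}$$

For known returns normalized to $[0,1]$, countable response sets and unrestricted couplings, the contributions are as follows.

- **Sharp bounds.** With $N$ observations per arm, the minimax error for the sharp lower bound is $\rho(N)$ up to logarithmic factors. The constants are universal (Theorem 5.1).
- **Policies.** With $n$ units and $m$ covariate cells, under ignorability and overlap, the minimax excess loss of randomized policies at the least favorable cost is $\rho(n/m)$ up to logarithmic factors. Each benchmark has its own spectrum (Theorem 5.2).
- **Learnability.** In that setting, uniform learning is possible exactly when $\gamma_k\to0$ (Corollary 5.3).
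- **Benchmarks.** For the return "no stage is harmed", the effective dimension is $M$ against never-treat and $\binom{M}{\lfloor M/2\rfloor}$ against the other two benchmarks (Section 6).

## 2. Related Work

Minimax regret under partial identification was studied by Manski (2007). Ben-Michael et al. (2024) and [S] give upper bounds for learning with counterfactual utilities. Ji et al. (2023) use transport duality for inference on sharp bounds, and Ben-Michael (2025) treats conditional linear programs of fixed dimension. Recent extensions cover ordinal outcomes (Zhang et al., 2026) and categorical treatments (Hruza et al., 2026).

The closest results concern estimation of transport costs. Minimax rates are known for total variation (Valiant & Valiant, 2011; Jiao et al., 2018). They are known up to logarithms for Wasserstein distances and for classes of smooth costs (Liang, 2019; Chizat et al., 2020; Niles-Weed & Rigollet, 2022; Manole & Niles-Weed, 2024). For general costs, Hundrieser et al. (2024) give upper bounds through the sup-norm entropy of the dual class. We know of no earlier matching lower bound for an arbitrary cost.

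Several ingredients come from elsewhere. The spectrum is a scale-sensitive form of tropical rank (Develin et al., 2005), and the geometric role of cycle means appears in Sergeev (2007). Its binary case reflects the link between unions of neighborhoods and induced matchings (Belmonte & Vatshelle, 2013). Our upper bound applies scale-sensitive dimensions (Alon et al., 1997; Mendelson & Vershynin, 2003). Our lower bound uses the exponential shifts of Miller et al. (2013), and moment matching as in Lepski et al. (1999) and Canonne et al. (2022). The main new step is Proposition 5.4, which finds a hard subproblem in a cost table without symmetry, smoothness or a triangle inequality.

## 3. Preliminaries

### 3.1. Motivating Example

Record whether a customer completes each of $M$ steps. Let $a,b\in\{0,1\}^M$ be the paths without and with a promotion. A platform that values setting back no step uses the return $r(a,b)=\mathbb I\{b\ge a\}$, with the coordinatewise order.

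Launching the promotion conservatively requires the smallest mean return compatible with the data. Withdrawing it conservatively requires the largest. We will see that the first task needs roughly $M$ observations and the second needs $2^M/\mathrm{poly}(M)$.

### 3.2. Notations and Assumptions

Each unit has a covariate $X\in\{1,\dots,m\}$, an assignment $T\in\{0,1\}$, and potential paths $Y(0)\in\mathcal A$ and $Y(1)\in\mathcal B$. The sets $\mathcal A,\mathcal B$ are finite or countable. We observe $n\ge m$ independent copies of $(X,T,Y(T))$.

**Assumption 3.1 (Ignorability and Overlap).** $(Y(0),Y(1))\perp T\mid X$, and $\eta\le \Pr(T=1\mid X)\le1-\eta$ for some $\eta\in(0,1/2]$.

**Assumption 3.2 (Bounded Returns).** The return $r:\mathcal A\times\mathcal B\to[0,1]$ is known, with $\inf r=0$ and $\sup r=1$.

Any bounded nonconstant return can be normalized in this way. Restrictions within an arm, such as no engagement under control, are expressed through $\mathcal A$ and $\mathcal B$. We impose no cross-world restriction such as monotonicity.

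Write $p_x=\Pr(X=x)$, and let $P_x,Q_x$ be the laws of $Y(0),Y(1)$ given $X=x$. The letters $c,C$ denote positive universal constants that may change between lines.

### 3.3. Policy Evaluation

A policy $\pi\in[0,1]^m$ gives the probability of intervening in each cell. For a known intervention cost $\kappa\in[0,1]$, its value is

$$V(\pi)=\sum_xp_x\pi_x\theta_x,\qquad \theta_x=E[r(Y(0),Y(1))\mid X=x]-\kappa .$$

As in [S], the benchmarks are never-treat, always-treat and the oracle $\mathbb I\{\theta_x\ge0\}$. We index them by $\psi=0,1,o$. The value loss of $\pi$ is the benchmark's value minus $V(\pi)$.

## 4. The Minimax Approach

### 4.1. Partial Identification

Let $L(P,Q)$ and $U(P,Q)$ be the minimum and maximum of $E\,r$ over couplings of $P$ and $Q$. Write $L_x,U_x$ for their values at $(P_x,Q_x)$.

**Lemma 4.1.** The worst-case value loss is $R_\psi(\pi)=\sum_xp_x\,\lambda_\psi(\pi_x;L_x-\kappa,U_x-\kappa)$, where

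$$\lambda_0(\pi;l,u)=-\pi l,\qquad \lambda_1(\pi;l,u)=(1-\pi)u,\qquad \lambda_o(\pi;l,u)=\max\{(1-\pi)u_+,\ \pi(-l)_+\}.$$

### 4.2. The Return Spectrum Relative to Different Benchmarks

Take strata $(a_1,b_1),\dots,(a_k,b_k)$. For a cycle of distinct indices $i_1,\dots,i_h$, with $h\ge2$ and $i_{h+1}=i_1$, define its return indicator

$$s(i_1,\dots,i_h)=\sum_{t=1}^h\{r(a_{i_t},b_{i_{t+1}})-r(a_{i_{t+1}},b_{i_{t+1}})\}.$$

This is the change in total return when the units pass their control paths around the cycle, an operation that leaves both marginals unchanged. For the strata $l_3,l_5$ of [S], it equals $r_2-r_3-r_5+r_6$.

**Definition 4.2 (Return Spectrum).** The *margin* of a list of strata is the minimum of $s(i_1,\dots,i_h)/h$ over its cycles. For $k\ge2$, let $\gamma_k(r)$ be the supremum of the margins of lists of $k$ strata, with repetition allowed. Set $\gamma_1=1$.

**Lemma 4.3.** A list has margin at least $\gamma$ if and only if there are numbers $u_i$ with

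$$\Delta(i,j):=r(a_i,b_j)-r(a_j,b_j)-u_i+u_j\ \ge\ \gamma\qquad(i\ne j). \tag{2}$$

If $\gamma>0$, the $a_i$ are distinct and so are the $b_i$. The spectrum is nonincreasing, lies in $[0,1]$, and is unchanged by transposing $r$.

Let $\gamma_\infty=\lim_k\gamma_k$. The spectra of the three benchmarks are

$$\gamma^0_k=\gamma_k(r),\qquad \gamma^1_k=\gamma_k(1-r),\qquad \gamma^o_k=\max\{\gamma_k^0,\gamma_k^1\}.$$

Define $\rho_\psi$ from $\gamma^\psi$ by (1), and put $\Phi_\psi(t)=\rho_\psi(t)\log^{3/2}(e^2/\rho_\psi(t))$ for $t\ge1$. We omit $\psi$ when it is $0$. Note that $\rho$ is nonincreasing, $\sqrt t\,\rho(t)$ is nondecreasing, and $\rho(t)\ge t^{-1/2}$.

## 5. Policy Learning from Data

### 5.1. Estimation of the Sharp Bounds

Let $\hat P,\hat Q$ be the empirical laws of $N$ independent draws from each of $P$ and $Q$.

**Theorem 5.1.** For every $r$ satisfying Assumption 3.2 and every $N\ge1$,

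$$c\max\Big\{\frac{\rho(N)}{\log^4(eN)},\gamma_\infty\Big\}\le\inf_{\hat L}\sup_{P,Q}E|\hat L-L(P,Q)|\le\sup_{P,Q}E|L(\hat P,\hat Q)-L(P,Q)|\le C\,\Phi(N).$$

The same holds for $U$, with the spectrum of $1-r$.

### 5.2. Learning the Optimal Policy

Let $\Pi\subseteq[0,1]^m$ be a fixed nonempty closed class. Examples are all policies, the deterministic policies, and the policies within a budget when cell probabilities are known.

**Algorithm 1.**

1. In each cell, compute $L$ and $U$ at the two empirical path laws. Use any law for an empty arm.
2. Form $\hat R_\psi$ by inserting these values and the empirical cell frequencies in Lemma 4.1.
3. Return a minimizer $\hat\pi$ of $\hat R_\psi$ over $\Pi$.

Step 1 solves transport problems on the observed paths only. The spectrum need not be computed.

### 5.3. Excess Worst-case Expected Value Loss

Define

$$\mathfrak M_\psi(n,m)=\sup_{\kappa\in[0,1]}\ \inf_{\hat\pi}\ \sup\ E\Big[R_\psi(\hat\pi)-\min_{\pi\in[0,1]^m}R_\psi(\pi)\Big].$$

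The infimum is over all learners, and the inner supremum is over all laws satisfying Assumption 3.1.

**Theorem 5.2.** Under Assumptions 3.1 and 3.2, for each $\psi\in\{0,1,o\}$,

$$c\max\Big\{\frac{\rho_\psi(n/m)}{\log^4(en/m)},\ \gamma^\psi_\infty\Big\}\ \le\ \mathfrak M_\psi(n,m)\ \le\ \frac{C}{\sqrt\eta}\,\Phi_\psi(n/m).$$

For every $\kappa$ and $\Pi$, Algorithm 1 attains the upper bound relative to the best policy in $\Pi$.

For $\psi=0,1$ there is a deterministic optimal policy, so both bounds also hold for deterministic policies. For $\psi=o$, the lower bound is relative to the randomized optimum.

**Corollary 5.3.** In the setting of Theorem 5.2, with $m$ fixed, $\mathfrak M_\psi(n,m)\to0$ if and only if $\gamma_k^\psi\to0$. If $\gamma_k^\psi\asymp k^{-\alpha}$ with $\alpha>0$, the rate is $(m/n)^{\min\{\alpha,1/2\}}$ up to logarithmic factors.

The lower bounds rest on the next result. At a scale that attains (1), the transport cost contains a sum of many kinks, up to a logarithmic distortion.

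**Proposition 5.4.** Let $k\ge3$ and $\ell=\log k$. Suppose that $k\ge64000\,\ell^2$ and $\gamma_j\sqrt j\le\gamma_k\sqrt k$ for all $j\le k$. Then there are integers $J\in[ck/\ell^2,k]$ and $Z\in[2J,CJ\ell^2]$, a finitely supported law $Q$, and finitely supported laws $P_\zeta$ for $\zeta\in[-1,1]^J$, with the following properties.

(i) There are $J$ disjoint pairs of points in $\mathcal A$ such that $P_\zeta$ gives the points of pair $g$ the masses $(1\pm\zeta_g)/Z$. Its other masses do not depend on $\zeta$.

(ii) For an affine function $\Lambda$,

$$\frac{\gamma_k}{4Z}\sum_g(\zeta_g)_+\ \le\ L(P_\zeta,Q)-\Lambda(\zeta)\ \le\ \frac{200\,\ell\,\gamma_k}{Z}\sum_g(\zeta_g)_+ .$$

For a metric cost, one could pair nearby points and move mass either way within each pair. For a general cost, a cheap move may have a very expensive reverse. The proof finds pairs that share an upstream source. Mass is then moved backward at no extra cost by rerouting the flow from that source.

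## 6. Examples

**Proposition 6.1 (Binary Returns).** Suppose that $r$ takes the values $0$ and $1$. Let $\nu$ be the supremum of the sizes of lists with $r(a_i,b_i)=0$ and $r(a_i,b_j)=1$ for all $i\ne j$. Then $\rho(t)=\min\{1,\sqrt{\nu/t}\}$.

**Proposition 6.2 (Multi-Stage Returns).** The following table gives $\rho_\psi(t)$ up to constants, with entries capped at $1$. In the last row, paths are finitely supported binary sequences and the constants depend on $\beta\in(0,1)$.

| Return | Never-treat | Always-treat and oracle |
|---|---|---|
| Any return, when the control path is one binary outcome | $t^{-1/2}$ | $t^{-1/2}$ |
| $\mathbb I\{b\succ a\}$ for a total order on paths | $t^{-1/2}$ | $t^{-1/2}$ |
| $\mathbb I\{b\ge a\}$ on $\{0,1\}^M$ | $\sqrt{M/t}$ | $\sqrt{\binom{M}{\lfloor M/2\rfloor}/t}$ |
| $(1-\beta)\sum_{j\ge0}\beta^j\,\mathbb I\{a_j=0,b_j=1\}$ | $t^{-\min\{1/2,\,\log_2(1/\beta)\}}$ | the same |

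The first row allows any number of engagement stages that occur only under intervention. The second covers lexicographic comparisons of paths. In the last row, the exponent falls below $1/2$ exactly when the discount factor exceeds $1/\sqrt2$.

**Remark 6.3.** Theorem 5.1 also holds for continuous costs on compact metric spaces. Its lower bound uses finitely supported laws, and its upper bound follows by rounding to finite nets. For $|a-b|^2$ on $[0,1]^d$, a two-cycle has

$$s(i,j)=2\langle a_i-a_j,b_i-b_j\rangle\le\tfrac12|(a_i+b_i)-(a_j+b_j)|^2 .$$

Pigeonholing gives $\gamma_k\lesssim_d k^{-2/d}$, and a grid with $a_i=b_i$ gives the reverse. This recovers the known exponent $\min\{2/d,1/2\}$.

## 7. Conclusion

Return indicators on cycles determine both learnability and the minimax rate, up to logarithms, for every bounded return function in our setting. The logarithmic powers are not claimed to be sharp. The characterization does not cover hard cross-world restrictions, continuous covariates, or returns that depend jointly on three or more arms.

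## References

[S] The source paper, on minimax policy learning with two-stage responses and six principal strata. Its title and authors were not available.

Alon, Ben-David, Cesa-Bianchi & Haussler (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM*.

Belmonte & Vatshelle (2013). Graph classes with structured neighborhoods and algorithmic applications. *Theoret. Comput. Sci.*

Ben-Michael (2025). Partial identification via conditional linear programs: estimation and policy learning. arXiv:2506.12215.

Ben-Michael, Imai & Jiang (2024). Policy learning with asymmetric counterfactual utilities. *JASA*.

Canonne, Jain, Kamath & Li (2022). The price of tolerance in distribution testing. *COLT*.

Chizat, Roussillon, Léger, Vialard & Peyré (2020). Faster Wasserstein distance estimation with the Sinkhorn divergence. *NeurIPS*.

Develin, Santos & Sturmfels (2005). On the rank of a tropical matrix. In *Combinatorial and Computational Geometry*.

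Hruza, Morzywołek, Zeitler, Bhatt & Sachs (2026). Partial identification learning with categorical treatments for individualized treatment rules. arXiv:2608.19853.

Hundrieser, Staudt & Munk (2024). Empirical optimal transport between different measures adapts to lower complexity. *Ann. Inst. H. Poincaré Probab. Statist.*

Ji, Lei & Spector (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.

Jiao, Han & Weissman (2018). Minimax estimation of the $L_1$ distance. *IEEE Trans. Inform. Theory*.

Lepski, Nemirovski & Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*.

Liang (2019). On the minimax optimality of estimating the Wasserstein metric. Preprint.

Manole & Niles-Weed (2024). Sharp convergence rates for empirical optimal transport with smooth costs. *Ann. Appl. Probab.*

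Manski (2007). Minimax-regret treatment choice with missing outcome data. *J. Econometrics*.

Mendelson & Vershynin (2003). Entropy and the combinatorial dimension. *Invent. Math.*

Miller, Peng & Xu (2013). Parallel graph decompositions using random shifts. *SPAA*.

Niles-Weed & Rigollet (2022). Estimation of Wasserstein distances in the spiked transport model. *Bernoulli*.

Sergeev (2007). Max-plus definite matrix closures and their eigenspaces. *Linear Algebra Appl.*

Valiant & Valiant (2011). The power of linear estimators. *FOCS*.

Villani (2009). *Optimal Transport: Old and New*. Springer.

Zhang, Luo & He (2026). Orthogonal policy learning with ordinal outcomes. arXiv:2609.22637.

## A. Proofs in Section 4

**Proof of Lemma 4.1.** The observed law is equivalent to the collection of cell probabilities, propensities and pairs $(P_x,Q_x)$. Every choice of couplings, cell by cell, is therefore compatible with it. Couplings form a convex compact set, so $\theta_x$ ranges over $[L_x-\kappa,U_x-\kappa]$. The three losses in a cell are $-\pi\theta$, $(1-\pi)\theta$ and $\theta_+-\pi\theta$. Each is convex in $\theta$, and comparing the endpoints gives the formulas. ∎

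**Proof of Lemma 4.3.** Summing (2) around a cycle shows that the margin is at least $\gamma$. Conversely, give the edge $i\to j$ the weight $r(a_i,b_j)-r(a_j,b_j)-\gamma$. No cycle has negative weight. Let $u_i$ be the least weight of a possibly empty walk starting at $i$. Then $u_i$ is at most the weight of $i\to j$ plus $u_j$, which is (2).

If $a_i=a_j$ or $b_i=b_j$, then $s(i,j)=0$. Repeating one stratum gives margin $0$, and no margin exceeds $1$. Deleting a stratum cannot lower the margin. Transposing $r$ reverses each cycle. ∎

We will use the following consequence of (2). Let the list have positive margin, and let $P=\sum_ip_i\delta_{a_i}$ and $Q=\sum_iq_i\delta_{b_i}$. Since $\Delta(i,i)=0$,

$$L(P,Q)=\sum_iq_i\,r(a_i,b_i)+\langle p-q,u\rangle+\mathrm{OT}_\Delta(p,q), \tag{3}$$

where $\mathrm{OT}_\Delta$ is the least mean of $\Delta$ over couplings of $p$ and $q$.

## B. Proofs in Section 5

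### B.1. Upper Bounds

Let $\mathcal F$ consist of the functions $f:\mathcal A\to[0,1]$ of the form $f(a)=\inf_b\{r(a,b)-g(b)\}$, with $g$ bounded. Kantorovich duality (Villani, 2009, Theorem 5.10) states that $L(P,Q)$ is the supremum of $Pf+Qg$ over such pairs. The range restriction is harmless, because each such infimum has oscillation at most $1$ and $g$ can be shifted. Hence

$$|L(P,Q)-L(P',Q)|\le\sup_{f\in\mathcal F}|(P-P')f|\le\mathrm{TV}(P,P'). \tag{4}$$

Points $a_1,\dots,a_k$ are *$t$-shattered* if there are levels $h_i$ such that, for every subset $S$, some $f\in\mathcal F$ has $f(a_i)\le h_i$ for $i\in S$ and $f(a_i)\ge h_i+t$ otherwise. Let $v(t)$ be the supremum of the sizes of such sets.

**Lemma B.1.** If $k$ points are $t$-shattered, then $\gamma_k\ge t$.

*Proof.* The case $k=1$ is trivial. Otherwise let $f_j$ correspond to $S=\{j\}$, with generator $g_j$. Given $\epsilon>0$, choose $b_j$ with $r(a_j,b_j)-g_j(b_j)\le h_j+\epsilon$. For $i\ne j$ we have $r(a_i,b_j)-g_j(b_j)\ge h_i+t$. Subtracting gives (2) with $u=h$ and $\gamma=t-\epsilon$. ∎

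**Lemma B.2.** $E\sup_{f\in\mathcal F}|(\hat P-P)f|\le C\,\Phi(N)$.

*Proof.* Theorem 1 of Mendelson and Vershynin (2003) states that a class bounded by $1$ has $L_2(\mu)$ covering numbers satisfying $\log\mathcal N(t)\le Cv(c_1t)\log(2/t)$ for $0<t<1$. Here $\mu$ is any probability measure and $c_1\in(0,1]$ is universal. Symmetrization and Dudley's chaining bound therefore give, for every $\alpha\in(0,1]$,

$$E\sup_f|(\hat P-P)f|\le C\Big\{\alpha+N^{-1/2}+N^{-1/2}\int_\alpha^1\sqrt{v(c_1t)\log(2/t)}\,dt\Big\}.$$

Write $\rho=\rho(N)$. If $\gamma_k\ge t>\rho$, then (1) forces $k\le N\rho^2/t^2$. By Lemma B.1, $v(t)\le N\rho^2/t^2$ for $t>\rho$. Take $\alpha=\min\{1,2\rho/c_1\}$, integrate, and use $N^{-1/2}\le\rho$. ∎

**Upper bound in Theorem 5.1.** Apply (4) and Lemma B.2 to each marginal, using invariance of the spectrum under transposition. For $U$, note that $1-U$ is the minimal transport cost for $1-r$. ∎

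**Upper bound in Theorem 5.2.** The cell losses are bounded by $1$ in absolute value and are $1$-Lipschitz in the endpoints that they involve. Thus

$$\sup_\pi|\hat R_\psi(\pi)-R_\psi(\pi)|\le\sum_x|\hat p_x-p_x|+\sum_xp_x\,\mathrm{err}_x,$$

where $\mathrm{err}_x$ is the total error in those endpoints. Put $t=n/m$. The first sum has mean at most $t^{-1/2}\le\Phi_\psi(t)$.

Condition on all covariates and assignments. An arm with $N'$ units in cell $x$ contributes at most $C\Phi_\psi(N'\vee1)$ to the mean of $\mathrm{err}_x$. The function $y\log^{3/2}(e^2/y)$ increases on $(0,1]$, and its logarithmic factor decreases. The monotonicity properties of $\rho_\psi$ then give

$$\Phi_\psi(N'\vee1)\le\Phi_\psi(t)\big\{1+\sqrt{t/(N'\vee1)}\big\}.$$

Since $N'$ is binomial, $E[1/(N'\vee1)]\le2/(n\eta p_x)$. Using $\sum_x\sqrt{p_x}\le\sqrt m$, the second sum has mean at most $C\eta^{-1/2}\Phi_\psi(t)$. Finally, the excess loss over $\Pi$ is at most $2\sup_\pi|\hat R_\psi(\pi)-R_\psi(\pi)|$. ∎

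### B.2. Proof of Proposition 5.4

The hypothesis with $j=1$ gives $\gamma_k>0$. Put $\gamma=\gamma_k/2$, and choose $k$ strata and numbers $u_i$ satisfying (2). Regard their indices as vertices of a complete directed graph with edge lengths $\Delta\ge\gamma$. Let $\Delta^*$ be its shortest-path distance.

**Step 1: a random potential.** Let $\xi_1,\dots,\xi_k$ be independent exponentials with mean $R=1600\gamma\ell$. Define

$$\varphi_i=\max_z\{\xi_z-\Delta^*(z,i)\}.$$

The triangle inequality for $\Delta^*$ gives

$$\varphi_i-\varphi_j\le\Delta^*(i,j)\le\Delta(i,j). \tag{5}$$

Call $i$ *padded* if one index, its *source* $z(i)$, exceeds all others in this maximum by at least $R/4$.

Fix $i$ and $z$, and condition on the other exponentials. By memorylessness, the probability that $z$ leads by at least $R/4$ is at least $e^{-1/4}$ times the probability that it leads. Summing over $z$, vertex $i$ is padded with probability greater than $3/4$. By Markov's inequality, at least half the vertices are padded with probability greater than $1/2$. Also $\Pr(\max_z\xi_z>2R\ell)\le1/k$.

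Fix a realization with at least $k/2$ padded vertices and $\max_z\xi_z\le3200\gamma\ell^2$. Every $\varphi_i$ lies in $[0,3200\gamma\ell^2]$. Cover this range by at most $8000\ell^2$ half-open intervals of length $\gamma/2$. One interval $I$ contains the potentials of a set $W$ of padded vertices with

$$|W|\ge k/(16000\,\ell^2)\ge4 .$$

**Step 2: pairs with a common source.** Any $j\ge2$ vertices contain an edge of length at most $\gamma_j$. Otherwise their margin would exceed $\gamma_j$, by Lemma 4.3. If $j\ge|W|/2$, the hypothesis gives

$$\gamma_j\le2\gamma\sqrt{k/j}\le2\sqrt{32000}\,\gamma\ell<360\,\gamma\ell .$$

Removing such edges greedily from $W$ yields $J\ge|W|/4$ disjoint ordered pairs $(w_g,v_g)$ with $\Delta(w_g,v_g)\le360\gamma\ell$.

For one such pair $(w,v)$,

$$\xi_{z(w)}-\Delta^*(z(w),v)\ \ge\ \varphi_w-\Delta(w,v)\ >\ \varphi_v-\gamma/2-360\gamma\ell\ >\ \varphi_v-R/4 .$$

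Since $v$ is padded, $z(w)=z(v)$. Call this common source $z_g$.

**Step 3: the two paths.** Fix shortest paths from $z_g$ to $w_g$ and from $z_g$ to $v_g$. Let $S_g$ be the union of their vertex sets. We record three facts, dropping the index $g$.

(a) The paths have lengths $\varphi_z-\varphi_w$ and $\varphi_z-\varphi_v$. Indeed, $\varphi_z\ge\xi_z$ by definition, while (5) gives $\varphi_z\le\varphi_w+\Delta^*(z,w)=\xi_z$.

(b) Each path has at most $3200\ell^2$ edges, because each edge has length at least $\gamma$.

(c) Every vertex of $S\setminus\{w,v\}$ has potential above $I$, and $z\notin\{w,v\}$. Indeed, a vertex $y\ne w$ on the path to $w$ satisfies

$$\varphi_y\ge\xi_z-\Delta^*(z,y)=\varphi_w+\Delta^*(y,w)\ge\varphi_w+\gamma .$$

The same holds on the path to $v$. The source differs from at least one of $w,v$, so its potential lies above $I$ too.

In particular, $w_g$ and $v_g$ belong to no other set $S_{g'}$.

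**Step 4: the distributions.** Define measures on the vertices by

$$p^g=\mathbf 1_{S_g}+\delta_{z_g}+\zeta_g(\delta_{w_g}-\delta_{v_g}),\qquad q^g=\mathbf 1_{S_g}+\delta_{v_g}.$$

Let $Z=\sum_g(|S_g|+1)$, $p=\sum_gp^g/Z$ and $q=\sum_gq^g/Z$. Let $P_\zeta$ and $Q$ be the corresponding laws on the $a_i$ and the $b_i$. Facts (b) and (c) give the bounds on $Z$ and property (i). Put

$$\Lambda(\zeta)=\sum_iq_i\,r(a_i,b_i)+\langle p-q,\,u+\varphi\rangle .$$

By (3), $L(P_\zeta,Q)-\Lambda(\zeta)=\mathrm{OT}_\Delta(p,q)-\langle p-q,\varphi\rangle$.

**Step 5: the upper bound in (ii).** Consider a nonnegative flow with net outflow $p^g-q^g$ and with inflow at most $q^g_j$ at each vertex $j$. It defines a coupling of $p^g$ and $q^g$ with the same cost: place the flow off the diagonal, and place $q_j^g$ minus the inflow at $(j,j)$.

If $\zeta_g\le0$, send $1-|\zeta_g|$ along the path to $v_g$ and $|\zeta_g|$ along the path to $w_g$. All inflows are at most $1$. By (a), the cost is exactly $\langle p^g-q^g,\varphi\rangle$.

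If $\zeta_g>0$, send $1$ along the path to $v_g$ and $\zeta_g$ along the edge $w_g\to v_g$. The inflow at $v_g$ is at most $2=q^g_{v_g}$, and the others are at most $1$. The cost exceeds $\langle p^g-q^g,\varphi\rangle$ by

$$\zeta_g\{\Delta(w_g,v_g)-\varphi_{w_g}+\varphi_{v_g}\}\le400\,\gamma\ell\,\zeta_g .$$

Summing these couplings and dividing by $Z$ proves the upper bound.

**Step 6: the lower bound in (ii).** Obtain $\varphi'$ from $\varphi$ by adding $\gamma/2$ at each $w_g$ with $\zeta_g>0$. We claim that $\varphi'_i-\varphi'_j\le\Delta(i,j)$ for all distinct $i,j\in\bigcup_gS_g$.

If $i$ was not raised, this follows from (5). If $i$ was raised, then $\varphi_i\in I$, while $\varphi_j$ lies in or above $I$ by (c). Hence $\varphi_i'-\varphi_j'<\gamma\le\Delta(i,j)$.

Integrating the claim against any coupling gives

$$\mathrm{OT}_\Delta(p,q)\ge\langle p-q,\varphi'\rangle=\langle p-q,\varphi\rangle+\frac{\gamma}{2Z}\sum_g(\zeta_g)_+ .\qquad∎$$

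### B.3. Two Priors

**Lemma B.3.** For every integer $D\ge1$ and $\sigma\in(0,1/4]$, there are symmetric laws $\nu_0,\nu_1$ on $[-D,D]$ with equal moments through order $2D$, such that:

- $E|y|\le6\sigma^2$ under $\nu_0$;
- $|y|\ge\sigma$ almost surely under $\nu_1$;
- $Ey^2\le4\sigma^2$ under both.

*Proof.* Take the $2D+5$ nodes $\{-D,\dots,D\}\cup\{\pm\sigma,\pm1/2\}$ and the divided-difference weights $\omega(x)=\prod_{x'\ne x}(x-x')^{-1}$. These weights are symmetric, alternate in sign, and annihilate polynomials of degree at most $2D+3$.

Let $\nu_0$ be proportional to $|\omega|$ on the nodes where $\omega$ has the sign of $\omega(0)$. Let $\nu_1$ be proportional to $|\omega|$ on the others. The two normalizing constants are equal and at least $|\omega(0)|$, so the moments match. Moreover, $\nu_1$ omits $0$ and $\nu_0$ omits $\pm\sigma$.

We have $|\omega(0)|^{-1}=(D!)^2\sigma^2/4$. For integers $1\le j\le D$,

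$$|\omega(j)|^{-1}=(D+j)!\,(D-j)!\,(j^2-\sigma^2)(j^2-\tfrac14)\ge(D!)^2j^4/2 .$$

By Wallis's product,

$$|\omega(\tfrac12)|^{-1}=\tfrac12(\tfrac14-\sigma^2)\prod_{j=1}^D(j^2-\tfrac14)\ge\frac{3(D!)^2}{16\pi}.$$

Therefore $\nu_0(\{j\})\le\sigma^2/(2j^4)$ and $\nu_0(\{1/2\})\le4.2\sigma^2$. Summing gives both moment bounds. ∎

**Lemma B.4.** For each $N\ge1$ there are two priors on finitely supported pairs $(P,Q)$ with the following properties. Let $L_i,U_i$ be the means of $L,U$ under prior $i\in\{0,1\}$, and let $G=|L_1-L_0|$.

1. The mixture laws of $N$ draws per arm are within total variation $1/4$.
2. $E_i|L-L_i|+E_i|U-U_i|\le G/1000$ for $i=0,1$.
3. $G\ge c\max\{\rho(N)/\log^4(eN),\ \gamma_\infty\}$.

*Proof.* We attain each term of the maximum separately, and then use the better construction. Let $k$ maximize $\gamma_k\sqrt k$ over $k\le N$, so that $\rho(N)=\gamma_k\sqrt{k/N}$. Let $C_0$ be a large universal constant.

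*Case 1: $\gamma_k^2k<C_0\log^2(ek)$.* By Assumption 3.2, some row or column of $r$ contains two entries that differ by at least $1/3$. Make one marginal the corresponding point mass. Let the other put probability $1/2$, or $1/2+1/(8\sqrt N)$, on the first of the two entries and the rest on the second. Use these as point priors.

The $\chi^2$ divergence of the samples is at most $e^{1/16}-1$, which gives property 1. Property 2 is trivial. Finally, $G\ge1/(24\sqrt N)\ge c\rho(N)/\log(eN)$.

*Case 2: $\gamma_k^2k\ge C_0\log^2(ek)$.* Since $\gamma_k\le1$, Proposition 5.4 applies. Set

$$D=\lceil\ell\rceil+1,\qquad \sigma=\frac1{9600\,\ell},\qquad A=\min\Big\{1,\sqrt{\frac Z{8N}}\Big\},\qquad h=\frac AD .$$

Under prior $i$, take $\zeta_g=hy_g$, with the $y_g$ drawn independently from $\nu_i$. By symmetry, $E_i\Lambda(\zeta)=\Lambda(0)$. Property (ii) of the proposition and Lemma B.3 give

$$G\ge\frac{J\gamma_kh}{Z}\Big(\frac\sigma8-600\,\ell\sigma^2\Big)=\frac{J\gamma_kh\sigma}{16Z}.$$

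From $Z\le CJ\ell^2$, $J\ge ck/\ell^2$ and $k\le N$, we get $JA/Z\ge c\ell^{-2}\sqrt{k/N}$. Hence $G\ge c\rho(N)/\ell^4$.

Changing $\zeta_g$ by $\epsilon$ changes $L$ and $U$ by at most $|\epsilon|/Z$, by (4). The Efron–Stein inequality bounds each variance by $4Jh^2\sigma^2/Z^2$. The left side of property 2 is therefore at most $64G/(\gamma_k\sqrt J)$, which is below $G/1000$ for large $C_0$.

For property 1, the draws from $Q$ carry no information. For each draw from $P_\zeta$, reveal the pair containing it, or its value if it lies in no pair. This information has a law independent of $\zeta$. Given it, pair $g$ holds $n_g$ independent signs with mean $\zeta_g$, and the pairs are independent under each prior.

Relative to uniform signs $\varepsilon$, the mixture density for pair $g$ is $\sum_SE_i[\zeta_g^{|S|}]\prod_{j\in S}\varepsilon_j$. By Parseval's identity and moment matching, the total variation for this pair is at most

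$$\Big\{\sum_{j>2D}\binom{n_g}{j}A^{2j}\Big\}^{1/2}.$$

Since $E\binom{n_g}{j}\le(2N/Z)^j$ and $2NA^2/Z\le1/4$, its mean is at most $4^{-D}$. Summing over pairs gives $J4^{-D}\le1/4$.

*The term $\gamma_\infty$.* Suppose that $\gamma_\infty>0$. Take $2J$ strata with margin at least $\gamma_\infty/2$ and pair them arbitrarily. Let $Q$ be uniform, and give pair $g$ the $P$-masses $(1\pm\zeta_g)/(2J)$. Under prior $0$, let $\zeta=0$. Under prior $1$, let $\zeta$ consist of independent uniform signs.

In the second case every coupling puts mass at least $1/2$ off the diagonal. So (3) gives $G\ge\gamma_\infty/4$. The mixture laws agree unless two draws fall in one pair, which has probability at most $N^2/J$. Efron–Stein bounds the variances by $1/(4J)$. Properties 1 and 2 follow by taking $J$ large. ∎

### B.4. Lower Bounds

We use an elementary fact. If nonnegative losses satisfy $e_0+e_1\ge\epsilon$ at every decision, and two data laws are within total variation $1/4$, then every rule has

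$$\tfrac12(E_0e_0+E_1e_1)\ge3\epsilon/8. \tag{6}$$

This follows by integrating against the minimum of the two densities.

**Lower bound in Theorem 5.1.** Use the priors of Lemma B.4 and the losses $e_i=|\hat L-L_i|$. By (6) and property 2, the Bayes risk is at least $3G/8-G/1000$. ∎

**Lower bound in Theorem 5.2.** Let $N=\lceil2n/m\rceil$. Apply Lemma B.4 to $r$ if $\psi=0$, and to $1-r$ if $\psi=1$. If $\psi=o$, use whichever gives the larger $G$. The two mean intervals $[L_i,U_i]$ then differ by $G$ in an endpoint relevant to $\psi$. Define

$$e_i(\pi)=\lambda_\psi(\pi;L_i-\kappa,U_i-\kappa)-\min_{\pi'\in[0,1]}\lambda_\psi(\pi';L_i-\kappa,U_i-\kappa).$$

We claim that some $\kappa\in[0,1]$ gives

$$e_0(\pi)+e_1(\pi)\ge G/18\qquad\text{for all }\pi\in[0,1]. \tag{7}$$

For $\psi=0,1$, put $\kappa$ midway between the relevant endpoints. The sum is then $G/2$.

For $\psi=o$, let $\mu_i(t)=(1-t)U_i+tL_i$. The affine function $\mu_0-\mu_1$ has absolute value $G$ at $t=0$ or at $t=1$. It therefore has absolute value at least $G/3$ at some $t\in\{1/3,2/3\}$. Fix this $t$, and put $\kappa$ midway between $\mu_0(t)$ and $\mu_1(t)$.

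Consider the interval with the larger $\mu_i(t)$, and write $l=L_i-\kappa$ and $u=U_i-\kappa$. Then $B:=(1-t)u+tl\ge G/6$, so $u>0$. Let $\pi\le t$.

- If $l\ge0$, then $e_i(\pi)=(1-\pi)u\ge(1-t)B$.
- If $l<0$, the minimizer is $\pi^*=u/(u-l)$, and $B=(u-l)(\pi^*-t)$. Hence $e_i(\pi)\ge u(\pi^*-t)=\pi^*B\ge tB$.

In both cases $e_i(\pi)\ge G/18$. The symmetry $(\pi,l,u)\mapsto(1-\pi,-u,-l)$ gives the same bound for the other interval when $\pi\ge t$. This proves (7).

Now take $p_x=1/m$ and propensity $1/2$. Independently in each cell, choose one of the two priors uniformly, draw $(P_x,Q_x)$ from it, and couple the paths arbitrarily. The excess loss is the average of the cell excesses.

Fix a cell. By Markov's inequality, it has at most $N$ units with probability at least $1/2$. Condition on covariates and assignments for which this holds. Data from other cells are independent of this cell's parameters, so they act only as randomization. By (6) and (7), the average risk evaluated at the mean intervals is at least $G/48$.

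The cell excess is $2$-Lipschitz in the endpoints. By property 2, replacing the mean intervals with the true ones costs at most $G/500$. Thus

$$\mathfrak M_\psi(n,m)\ge\tfrac12\Big(\frac G{48}-\frac G{500}\Big)\ge\frac G{120}.$$

Since $N\le3n/m$, we have $\rho_\psi(N)\ge\rho_\psi(n/m)/\sqrt3$, and property 3 completes the proof. ∎

**Proof of Corollary 5.3.** For every $K$, we have $\rho_\psi(t)\le\max\{\sqrt{K/t},\gamma^\psi_K\}$. So the upper bound vanishes if $\gamma_\infty^\psi=0$, while the lower bound stays positive otherwise. The polynomial rate follows by evaluating (1). ∎

## C. Proofs in Section 6

**Proof of Proposition 6.1.** A list of the stated kind has margin $1$, so $\gamma_k=1$ for $k\le\nu$.

Conversely, suppose that $k\ge2$ strata satisfy (2) with $\gamma>0$. Then $|u_i-u_j|\le1-\gamma$, so at most $1/\gamma$ half-open intervals of length $\gamma$ cover the $u_i$. For distinct $i,j$ in one interval, (2) gives $r(a_i,b_j)>r(a_j,b_j)$. These entries must be $1$ and $0$. Each interval therefore holds at most $\nu$ indices, and $\gamma_k\le\nu/k$. Substitution in (1) proves the claim. ∎

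**Proof of Proposition 6.2.**

*First row.* A positive margin requires distinct control paths. Both spectra therefore vanish for $k\ge3$.

*Second row.* A list of size two in Proposition 6.1 would give $a_1\succeq b_1\succ a_2\succeq b_2\succ a_1$, which is impossible. For $1-r$, exchange $b_1$ and $b_2$. Thus $\nu=1$ in both cases.

*Third row.* For $r$, a list satisfies $a_i\not\le b_i$ and $a_i\le b_j$ for $i\ne j$. For each $i$, choose a coordinate where $a_i$ is $1$ and $b_i$ is $0$. Every other $b_j$ equals $1$ there, so these coordinates are distinct and $\nu\le M$. Unit vectors $a_i$ and their complements $b_i$ attain $M$.

For $1-r$, a list satisfies $a_i\le b_i$ and $a_i\not\le b_j$ for $i\ne j$. The $a_i$ form an antichain, since $a_i\le a_j$ would imply $a_i\le b_j$. Sperner's theorem gives $\nu\le\binom M{\lfloor M/2\rfloor}$. The middle layer with $a_i=b_i$ attains this bound, which is at least $M$.

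*Fourth row.* Let $\delta(a,b)=(1-\beta)\sum_j\beta^j|a_j-b_j|$. Then $r-\delta/2$ is a function of $a$ plus a function of $b$, so $r$ and $\delta/2$ have the same return indicators.

For $k\ge2$, put $q=\lceil\log_2k\rceil-1$. Among any $k$ control paths, two agree in their first $q$ coordinates and so are within distance $\beta^q$. By the triangle inequality, their two-cycle has $|s|\le\beta^q$. Both spectra are therefore at most $\beta^q/2$.

Conversely, take $k$ distinct control paths supported on coordinates $0,\dots,q$. Their distances are at least $(1-\beta)\beta^q$. For $r$, pair each path with itself. For $1-r$, pair it with its complement on those coordinates. In each case the margin is at least $(1-\beta)\beta^q/2$. Both spectra thus have order $k^{-\log_2(1/\beta)}$, and (1) gives the stated rate. ∎
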